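# Sharp Thresholds for $k$-means Clustering of Adjacency Power Embeddings in Two-Block Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Nunes and Roy proposed embedding a network through its squared adjacency matrix (DASE) in place of the adjacency matrix itself (ASE), and suggested trying higher powers. We determine what each power can achieve. We treat directed and undirected two-block models on $N$ nodes, with mean degree $D\gg\log^2N$ and edge probabilities that are asymptotically equal and bounded away from one. The embedding dimension is two, and $k$-means is solved exactly. Consistent clustering is then possible precisely when the Chernoff information $\mathcal I$ in one node's edges diverges. We prove that the square is the only power that is always consistent under this condition. For $m\ne2$, the $m$-th power can do no better than a coin toss with $\mathcal I$ as large as order $D^{1-\min(m/2,\,2/m)}$, and this order is the largest possible. We identify a sharp transition from guessing to consistency, with constant $2/\pi$. For directed graphs we also prove that DASE reaches the information-theoretic threshold for exact recovery, with no singular value gap. In particular, on some core-periphery graphs DASE makes no errors while ASE misclassifies half of the nodes.

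**Keywords:** adjacency spectral embedding; core-periphery networks; exact recovery; lower bounds; phase transitions.

## 1 Introduction

Adjacency spectral embedding (Sussman et al., 2012) represents the nodes of a graph by leading singular vectors of the adjacency matrix $A$, scaled by the square roots of the singular values. It is regarded as well suited to core-periphery networks (Priebe et al., 2019). Park, Nunes and Roy (2025) apply the same construction to $A^2$. They report large gains over ASE in simulations and propose higher powers as a next step.

Their theory compares upper bounds for a fixed block matrix, and this cannot show that one method is better. In that regime ASE already clusters perfectly under mild conditions (Lyzinski et al., 2014). Moreover, for undirected graphs $A$ and $A^2$ have the same eigenvectors, so the two embeddings differ only in the weights of their columns.

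Existing work shows that weighting by the singular values, as undirected DASE does, is a good choice. It gives consistency without a spectral gap (Zhou and Amini, 2019), and the optimal error exponent in isotropic Gaussian mixtures (Löffler, Zhang and Zhou, 2021). For non-Gaussian noise, the exponential bounds of Abbe et al. (2020), Zhang (2024), Zhang and Zhou (2024) and Zhou (2026) concern singular vectors that are separated from the noise, either by assumption or by selecting the dimension. Taing and Levin (2026) bound the effect of noise eigenvectors on the estimation error of ASE in weighted networks. These results do not determine when $k$-means fails under other weights. Nor do they cover the singular vectors of $A^2$ for a directed graph.

In this article we answer both questions for two blocks with asymptotically equal edge probabilities and mean degree $D\gg\log^2N$, using embedding dimension two. Our main result, Theorem 1, decides consistency for every power $m\neq2$, apart from one critical value. Powers below two give too much weight to the second singular vector, and can miss a core that is visible from the degrees. Powers above two give too much weight to the first, and can mistake degree fluctuations for communities. Theorem 2 shows that directed DASE reaches the exact recovery threshold, so no method can improve on that threshold.

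Section 2 sets out the model, and Section 3 states the results. Section 4 relates them to the simulations of Park, Nunes and Roy, and Section 5 concludes. The proofs, which use no result of their paper, are in Appendix A.

## 2 Background

### 2.1 Stochastic Block Model

The labels $\theta_1,\dots,\theta_N\in\{1,2\}$ are independent, with fixed probabilities $\pi_1,\pi_2>0$. Given the labels, the entries $A_{ij}\sim\mathrm{Bernoulli}(B_{\theta_i\theta_j})$ for $i\ne j$ are independent and $A_{ii}=0$, where

$$B=\begin{pmatrix}p&q\\ r&s\end{pmatrix}$$

may depend on $N$. In the undirected model $q=r$ and $A$ is symmetric, with independent entries above the diagonal. We put $\nu=1$ for undirected graphs and $\nu=2$ for directed graphs. The graph is *core-periphery* if $s<q,r<p$.

### 2.2 Measuring Clustering Performance

The error of an estimator $\hat\theta$ is

$$\operatorname{err}(\hat\theta)=\frac1N\min_\rho\,\#\{i:\rho(\hat\theta_i)\neq\theta_i\},$$

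where $\rho$ ranges over the two permutations of the labels. Thus $\operatorname{err}\le1/2$. An estimator is *consistent* if its error tends to zero in probability. It achieves *exact recovery* if its error is zero with high probability (w.h.p.), that is, with probability tending to one.

## 3 Graph Clustering with Adjacency Power Embeddings

### 3.1 The Embedding and Clustering Algorithm

A power $m$ is *admissible* if it is a positive integer or, for undirected graphs, any positive real number. It does not depend on $N$.

**Algorithm 1.**

1. If $A$ is directed, take the singular value decomposition $A^m=\sum_jw_j^mu_jv_j^\top$, with $w_1\ge w_2\ge\cdots$, and set
$$S_m=[\,w_1^{m/2}u_1\mid w_1^{m/2}v_1\mid w_2^{m/2}u_2\mid w_2^{m/2}v_2\,].$$
2. If $A$ is undirected, let $w_1\ge w_2$ be the two largest absolute values of its eigenvalues, with unit eigenvectors $u_1,u_2$, and set $S_m=[\,w_1^{m/2}u_1\mid w_2^{m/2}u_2\,]$.
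3. Return a partition $\hat\theta^{(m)}$ of the rows of $S_m$ into two groups that minimises the within-group sum of squares.

The cases $m=1$ and $m=2$ are ASE-CLUST and DASE-CLUST of Park, Nunes and Roy, with $K=d=2$ and $k$-means.

### 3.2 Theoretical Properties

#### 3.2.1 Notation and Assumptions

Define the mean degree $D=N\sum_{k,l}\pi_k\pi_lB_{kl}$, the noise level $\sigma^2=D(1-D/N)$, and the contrasts

$$\begin{aligned}
a&=N\sqrt{\pi_1\pi_2}\,\{\pi_1(p-r)+\pi_2(q-s)\},\\
b&=N\sqrt{\pi_1\pi_2}\,\{\pi_1(p-q)+\pi_2(r-s)\},\\
c&=N\pi_1\pi_2\,(p-q-r+s).
\end{aligned}$$

Here $a$ and $b$ measure how the blocks differ in out-degree and in-degree, and $c$ measures assortativity. Put

$$h=\sqrt{\frac{a^2+b^2}2},\qquad \mu=c-\frac{ab}D=\frac{N^2\pi_1\pi_2\det B}{D},\qquad \mathcal I=\frac{\nu(h^2+c^2)}{8\pi_1\pi_2\sigma^2}.$$

All results are under the following assumptions.

**A1.** $D/\log^2N\to\infty$ and $\limsup D/N<1$.

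**A2.** $\max_{k,l}B_{kl}/\min_{k,l}B_{kl}\to1$.

Given A1, Assumption A2 is equivalent to $h+|c|=o(D)$, and also to $\mathcal I=o(D)$. It implies $h^2+\mu^2\sim h^2+c^2$. We assume no lower bound on the second singular value of $B$.

To first order, $\mathcal I$ is the Chernoff information for testing one node's label when all other labels are known. It limits every method. Bounds of the following kind are standard (Abbe and Sandon, 2015; Zhang and Zhou, 2016), and Appendix A.1 gives a proof for our setting.

**Proposition 1.** *Assume A1–A2, and let $\hat\theta$ be any estimator, possibly using $B$ and $\pi_1$.*

*(a) If $\liminf\mathcal I<\infty$, then $\hat\theta$ is not consistent.*

*(b) If $\mathcal I\to\infty$ and $\limsup\mathcal I/\log N<1$, then for every $\varepsilon>0$, w.h.p. $\operatorname{err}(\hat\theta)\ge\exp\{-(1+\varepsilon)\mathcal I\}$. In particular, exact recovery fails.*

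#### 3.2.2 Sharp Thresholds for Powers Other than Two

For $m\ne2$, define two limits in $[0,\infty]$. They always exist along subsequences.

$$\begin{aligned}
m<2:&\qquad \kappa=\lim\frac{\nu h^2D^{m-2}}{(2\sigma)^m},&\quad\beta&=\lim\Big(\frac{\mu^2}{\sigma^2}-1\Big)_+;\\
m>2:&\qquad \kappa=\lim\frac{\nu|\mu|^m}{D^{m-2}\sigma^2},&\beta&=\lim\frac{h^2}{\sigma^2}.
\end{aligned}$$

The noise in the embedding comes mainly from the second singular direction when $m<2$, and from the first when $m>2$. The signal-to-noise ratio of that direction is $\beta$. When $\beta=0$, the number $\kappa$ is the signal in the other direction, measured against this noise.

**Theorem 1.** *Assume A1–A2, for a directed or undirected graph. Let $m\neq2$ be admissible, and suppose that $\kappa$ and $\beta$ exist.*

*(i) If $\beta=0$ and $\kappa<2/\pi$, then each output cluster contains a fraction $1/2+o_{\mathbb P}(1)$ of each block. In particular, $\operatorname{err}(\hat\theta^{(m)})\to1/2$ in probability.*

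*(ii) If $0<\beta<\infty$ and $\kappa<\infty$, then there is $\varepsilon>0$ such that w.h.p. $\operatorname{err}(\hat\theta^{(m)})\geq\varepsilon$.*

*(iii) If $\beta=0$ and $\kappa>2/\pi$, or if $\kappa=\infty$, or if $\beta=\infty$, then $\hat\theta^{(m)}$ is consistent.*

The proof is in Appendix A.2. The constant $2/\pi$ is the share of the variance of a normal distribution that its best two-group split explains (see Hartigan, 1978). For $m<2$, the main work is to show that the second singular vectors have normally distributed entries, even when they are not separated from the rest of the spectrum.

**Corollary 1.** *Assume A1–A2, let $m$ be admissible, and put $\mathcal I_m=D^{1-\min(m/2,\,2/m)}$.*

*(a) If $\mathcal I/\mathcal I_m\to\infty$, then $\hat\theta^{(m)}$ is consistent.*

*(b) Let $m\ne2$. For every $\pi_1$ and every sequence $D$ satisfying A1, there are rank-two matrices $B$ satisfying A2 with $\mathcal I\asymp\mathcal I_m$ and $\operatorname{err}(\hat\theta^{(m)})\to1/2$ in probability. For $m<2$ they can be taken to be core-periphery.*

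*Hence, in this class of models, $m=2$ is the only power that is consistent whenever some estimator is.*

The proof is in Appendix A.3. For undirected graphs and $m=2$, part (a) is the known gap-free consistency mentioned in Section 1.

#### 3.2.3 Exact Recovery and Core-periphery Graphs

For directed graphs, squaring changes the singular vectors as well as their weights. The next result, proved in Appendix A.4, shows that DASE nevertheless attains the exponent in Proposition 1.

**Theorem 2.** *Assume A1–A2, let the graph be directed, and suppose that $\mathcal I/\sqrt{\log N}\to\infty$. Then for every $\varepsilon>0$, w.h.p.*

$$\operatorname{err}(\hat\theta^{(2)})\le\exp\{-(1-\varepsilon)\mathcal I\}.$$

*In particular, DASE-CLUST achieves exact recovery if $\liminf\mathcal I/\log N>1$.*

**Corollary 2.** *Consider the directed core-periphery model with $\pi_1=\pi_2=1/2$, $\log^2N\ll D\ll N$ and, for a fixed $\varepsilon\in(0,1)$ and $\delta>0$,*

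$$B=\frac DN\begin{pmatrix}1+2\delta&1\\1&1-2\delta\end{pmatrix},\qquad (1+\varepsilon)\frac{\log N}{D}\le\delta^2\le(1-\varepsilon)\frac{2}{\pi\sqrt D}.$$

*Then DASE-CLUST achieves exact recovery, while the error of ASE-CLUST tends to $1/2$ in probability.*

Indeed, here $h=D\delta$, $\mu=-D\delta^2$ and $\mathcal I\sim D\delta^2$. Along any subsequence with $\delta^2\sqrt D\to x$, ASE has $\kappa=x$ and $\beta=(x^2-1)_+$, so Theorems 1 and 2 apply.

The constants at both ends of the interval are sharp, by Proposition 1(b) and Theorem 1(iii). The same family shows that consistency of ASE is not monotone in the signal: it holds for $2/\pi<x\le1$ and fails for $1<x<\infty$.

## 4 Comparison with Earlier Simulations

Park, Nunes and Roy simulate balanced graphs with $N=1000$ and $p:q:r:s=1:0.6:0.6:0.3$, so that $h=0.28D$ and $\mu=-0.0384D$. These ratios are fixed, so the following calculation is only an illustration and does not follow from Theorem 1.

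Solving $\kappa=2/\pi$ for $m=1$ gives a critical density $D/N\approx0.06$ for directed graphs and $D/N\approx0.21$ for undirected graphs. In both cases $|\mu|<\sigma$. Their densities range from $0.03$ to $0.2$. They report that ASE struggles at the sparse end in the directed case, and continues to struggle at higher densities in the undirected case, in agreement with these values.

## 5 Conclusion

Under A1–A2, replacing $A$ by $A^2$ reduces the information that guarantees consistency from $\mathcal I\gg\sqrt D$ to $\mathcal I\to\infty$. Every higher power loses a polynomial factor again.

The lower bounds of Theorem 1 concern exact $k$-means with embedding dimension two. They do not cover Gaussian mixture clustering or a data-driven dimension. We have not treated the critical case $\beta=0$, $\kappa=2/\pi$, the error exponent when $\mathcal I=O(\sqrt{\log N})$, or more than two blocks.

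## Appendix A. Proofs of the Theoretical Results

**Additional notation.** The symbols $o(\cdot)$ and $O(\cdot)$ are meant in probability, and refer to Euclidean or operator norms. The constant $C$ may change from line to line. We pass to subsequences freely, so that ratios such as $\mu/\sigma$ have finite or infinite limits.

Except in A.1, we condition on the labels and replace $\pi_k$ by the realised block proportions. This multiplies $D,\sigma,c,\mu$ by $1+o(1)$, and changes $a,b$ by $o(h)+O(|c|/\sqrt N)=o(h+\sigma)$. No hypothesis is affected.

Let $e=N^{-1/2}\mathbf 1$ and $P=\mathrm{Id}-ee^\top$. Let $z\perp e$ be the unit vector equal to $\sqrt{\pi_2/(\pi_1N)}$ on block 1 and $-\sqrt{\pi_1/(\pi_2N)}$ on block 2. The matrix $Q=(B_{\theta_i\theta_j})$ satisfies

$$Q=Dee^\top+aze^\top+bez^\top+czz^\top.$$

Put $E=A-Q$ and $X=E/\sigma$. Then

$$A=Dx_0y_0^\top+R,\qquad x_0=e+\frac aDz,\quad y_0=e+\frac bDz,\quad R=\mu zz^\top+E.\tag{A.1}$$

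All entries of $X$ are bounded by $1/\sigma$, and its diagonal is deterministic. The other entries are centred and independent up to symmetry, with variance $(1+o(1))/N$.

For graphs with independent edges and $N\max Q_{ij}\geq\log N$, Lei and Rinaldo (2015, Theorem 5.2) give $\|A-\mathbb EA\|\le C\sqrt{N\max Q_{ij}}$ with probability at least $1-N^{-10}$. For directed graphs we apply this to the symmetric dilation. Thus $\|X\|\le C$ w.h.p. and $\mathbb E\|X\|\le C$. With $\varrho=|\mu|+\sigma$, we have $\|R\|=O(\varrho)$ and $A=Dee^\top+o(D)$.

We write $\epsilon_N=\sqrt{\log N/N}$. An $N\times\nu$ matrix $\Xi$ is *asymptotically Gaussian* if, within each block, the empirical law of the rows of $\sqrt N\,\Xi$ tends in probability to $\mathcal N(0,\mathrm{Id}_\nu)$ in the Wasserstein distance $W_2$.

### A.1 Proof of Proposition 1

Let $\Pi$ be the posterior law of the labels given $A$, and fix a constant $L$. Call a node *loose* in a labelling if flipping its label multiplies the posterior probability by at least $\exp(-L)$. Let $\mathcal L$ be the set of labellings with at least $n$ loose nodes, and $\mathcal H_j$ the set at Hamming distance $j$ from $\hat\theta$.

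Each member of $\mathcal L\cap\mathcal H_j$ has at least $n-j$ loose flips into $\mathcal H_{j+1}$. Each member of $\mathcal H_{j+1}$ is reached at most $j+1$ times. Therefore

$$(n-j)\exp(-L)\,\Pi(\mathcal L\cap\mathcal H_j)\le(j+1)\,\Pi(\mathcal H_{j+1}).$$

Summing over $j\le k<n$ and over the two label permutations gives

$$\mathbb P\{N\operatorname{err}(\hat\theta)\le k\}\le 2\exp(L)\frac{k+1}{n-k}+\mathbb P(\theta\notin\mathcal L).\tag{A.2}$$

Given $\theta$, the log posterior ratio for flipping node $i$ is a bounded prior term plus independent edge terms. By A2 and Taylor expansion, each edge term has mean and variance $O(\mathcal I/N)$.

(a) Along a subsequence where $\mathcal I$ is bounded, these log ratios are tight. Take $n=N/2$, and take $L$ so large that $\mathbb P(\theta\notin\mathcal L)\le1/4$. For small $\varepsilon>0$ and $k=\varepsilon N$, the right side of (A.2) is eventually at most $1/2$.

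(b) Fix a set $V$ of $\lceil N/\mathcal I^2\rceil$ nodes. For $i\in V$, the edge terms within $V$ have a sum with second moment $O(1/\mathcal I)$. So w.h.p. this sum is at most $1$ in absolute value for at least half of the nodes of $V$.

Let $\Lambda_i$ be the sum of the other edge terms. Given $\theta$, the $\Lambda_i$ are independent of each other and of the edges within $V$. We have

$$\sum_kN\pi_k(B_{1k}-B_{2k})^2=\frac{a^2+c^2}{N\pi_1\pi_2},$$

and the same holds for columns with $b$ in place of $a$. Taylor expansion therefore gives, for each fixed real $t$,

$$\log\mathbb E[\exp(t\Lambda_i)\mid\theta]=\{4t(t-1)+o(1)\}\,\mathcal I.$$

By the Gärtner–Ellis theorem, $\mathbb P(\Lambda_i\ge0\mid\theta)=\exp\{-(1+o(1))\mathcal I\}$. It suffices to treat small $\varepsilon$. Then $n=N\exp\{-(1+\varepsilon/2)\mathcal I\}$ tends to infinity, and w.h.p. there are at least $n$ loose nodes, for a suitable $L$. Now apply (A.2) with $k=N\exp\{-(1+\varepsilon)\mathcal I\}$. ∎

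### A.2 Proof of Theorem 1

Lemma 1 describes the embedding in Euclidean norm. Lemmas 2 and 3 describe the second singular vectors when there may be no gap. Lemma 4 solves the limiting $k$-means problem.

For undirected graphs, $w_j$ and $u_j$ do not depend on $m$. In that case we use the lemmas with $m=1$ and $v_j=\pm u_j$.

**Lemma 1.** *Let $m\geq1$ be an integer. With a suitable sign for $(u_1,v_1)$:*

*(a) $w_1\sim D$ and $u_1,v_1=e+o(1)$. Moreover $DPu_1=az+Ee+o(h+\sigma)$ and $DPv_1=bz+E^\top e+o(h+\sigma)$.*

*(b) $A^m-w_1^mu_1v_1^\top=(PRP)^m+o(\varrho^m)$. Hence $w_2=O(\varrho)$. If $|\mu|/\sigma\to\infty$, then $w_2\sim|\mu|$ and each of $u_2,v_2$ is $\pm z+o(1)$.*

*(c) For $m=2$, the vectors $Av_2$ and $A^\top u_2$ have norm at most $\|R\|+o(\varrho)$, and inner product $o(\varrho)$ with $e$.*

*Proof.* (a) The first claims follow from $A^m=D^mee^\top+o(D^m)$. Starting from $v_1$, apply $A$ a total of $m$ times and then $A^\top$ a total of $m$ times, normalising after each step. This gives a cycle of $2m$ unit vectors passing through $u_1$, each equal to $e+o(1)$.

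For any vector $f$ in the cycle,

$$PAf=\langle e,f\rangle(az+PEe)+o(D\|Pf\|),$$

and similarly for $A^\top$. Taking the maximum of $\|Pf\|$ around the cycle shows that it is $O((h+\sigma)/D)$. Substituting this back, and using $e^\top Ee=O(1)$, proves (a).

(b) Suppose that $A^k=\lambda xy^\top+R_k$, with $\lambda\sim D^k$, $x,y=e+o(1)$ and $R_k=O(\varrho^k)$. This holds for $k=1$ by (A.1). With $t=y^\top x_0\to1$, expansion gives

$$A^{k+1}=\lambda Dt\Big(x+\frac{R_kx_0}{\lambda t}\Big)\Big(y_0+\frac{R^\top y}{Dt}\Big)^{\!\top}+R_k\Big(\mathrm{Id}-\frac{x_0y^\top}t\Big)R.$$

By induction, $A^m=\lambda xy^\top+R_m$ with $R_m=R(PR)^{m-1}+o(\varrho^m)$.

The singular vector equations show that $(\mathrm{Id}-u_1u_1^\top)x$ and $(\mathrm{Id}-v_1v_1^\top)y$ are $O(\varrho^m/D^m)$. Hence

$$A^m-w_1^mu_1v_1^\top=(\mathrm{Id}-u_1u_1^\top)A^m(\mathrm{Id}-v_1v_1^\top)=PR_mP+o(\varrho^m).$$

If $|\mu|\gg\sigma$, this equals $\mu^mzz^\top+o(|\mu|^m)$, which gives the last claim.

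(c) Let $g=Av_2$. By (A.1), $g$ is within distance $\|R\|$ of the line through $x_0=e+o(1)$. So $\|Pg\|\le\|R\|+o(\|g\|)$. Also $|\langle e,g\rangle|\le\|Ag\|/D+o(\|g\|)$, and $\|Ag\|/D=w_2^2/D=o(\varrho)$. These bounds prove the claim for $g$. Transposing proves it for $A^\top u_2$. ∎

The next proof follows the resolvent bootstrap of Erdős et al. (2013) and He, Knowles and Marcozzi (2019), applied to a linearisation as in Erdős, Krüger and Nemish (2020).

**Lemma 2.** *Let $m=1$, or let $m=2$ and the graph be directed. If $\mu=O(\sigma)$, then $\|u_2\|_\infty+\|v_2\|_\infty=O(\epsilon_N)$.*

*Proof.* **Step 1: linearisation.** The singular values of $X$ follow the quarter-circle law, and $Q$ has rank at most two. So, for a constant $w_0>0$, there is w.h.p. a subspace $V$ of dimension at least $2N/3$ on which $\|Af\|\ge w_0\sigma\|f\|$. The subspace $\{f\in V:Af\in V\}$ has dimension at least $N/3$. Thus $w_2\ge w_0\sigma$ for both $m=1$ and $m=2$. By Lemma 1(b), after decreasing $w_0$ we have $w_2/\sigma\in[w_0,1/w_0]$ w.h.p.

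Let $H$ be the real symmetric matrix with $k\times k$ blocks $H_{ij}=(TA_{ij}+T^\top A_{ji})/\sigma$. The matrices $T,J$ and a vector $\psi$ are chosen as follows, where $\mathsf e_{ij}$ denotes a matrix unit.

| Case | $k$ | $T$ | $J$ | $\psi$ |
|---|---|---|---|---|
| Undirected | 1 | $1/2$ | $\pm1$ | $u_2$ |
| Directed, $m=1$ | 2 | $\mathsf e_{12}$ | $\mathrm{Id}$ | $(u_2,v_2)$ |
| Directed, $m=2$ | 4 | $\mathsf e_{13}+\mathsf e_{24}$ | $\mathsf e_{11}+\mathsf e_{23}+\mathsf e_{32}+\mathsf e_{44}$ | $(u_2,\,A^\top u_2/w_2,\,Av_2/w_2,\,v_2)$ |

With $J$ acting at each node, $H\psi=(w_2/\sigma)J\psi$. Also $\|\psi\|=O(1)$ by Lemma 1(c).

For $\eta>0$, put $Z=wJ+\mathrm i\eta\,\mathrm{Id}$ and $G=(H-Z)^{-1}$. Then $G^\top=G$, $\|G\|\le1/\eta$ and $GG^*=\operatorname{Im}G/\eta$. At $w=w_2/\sigma$ we have $\psi=-\mathrm i\eta G\psi$, so the component of $\psi$ at node $i$ satisfies

$$\|\psi_i\|^2\le\eta\|G_{ii}\|\,\|\psi\|^2.$$

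Fix any sequence $\ell$ with $\log N\ll\ell\le N$. Since $\ell$ is arbitrary, it suffices to prove that w.h.p.

$$\Gamma:=\max_{i,j}\max\{\|G_{ij}\|,\|G_{ii}^{-1}\|\}\le C\quad\text{for all }w\in[w_0,1/w_0],\ \eta\in[\ell/N,1].\tag{A.3}$$

**Step 2: the limiting equation.** Put $\mathcal S(M)=M$ if $k=1$, and $\mathcal S(M)=TMT^\top+T^\top MT$ otherwise. Consider symmetric solutions with $\operatorname{Im}M\ge0$ of

$$(Z+\mathcal S(M))M=-\mathrm{Id},\qquad w\in[w_0,1/w_0],\quad\eta\in[0,1].\tag{A.4}$$

We claim that $\|M\|$ and $\|M^{-1}\|$ are at most a constant $C_0$. It is enough to bound $M$.

For $k=1$, (A.4) is a monic quadratic with bounded coefficients. Write $\zeta=w+\mathrm i\eta$. For $k=2$, the matrix $M$ is diagonal. Subtracting the two diagonal equations gives $M_{11}=M_{22}$, and then $M_{11}^2+\zeta M_{11}+1=0$.

For $k=4$,

$$Z+\mathcal S(M)=\begin{pmatrix}\zeta+M_{33}&M_{34}&0&0\\M_{34}&\mathrm i\eta+M_{44}&w&0\\0&w&\mathrm i\eta+M_{11}&M_{12}\\0&0&M_{12}&\zeta+M_{22}\end{pmatrix}.$$

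We write $[ij]$ for entry $(i,j)$ of (A.4). Suppose first that

$$M_{12}=M_{34}=0,\qquad M_{11}=M_{44}=:\alpha,\qquad M_{22}=M_{33}.\tag{A.5}$$

Then $M$ is block diagonal, with blocks $\{1\},\{2,3\},\{4\}$. Eliminating $M_{22}$ and $M_{23}$ from $[11]$, $[22]$ and $[23]$ gives

$$(1+\zeta\alpha)\{(\mathrm i\eta+\alpha)^2-w^2\}=\alpha(\mathrm i\eta+\alpha).$$

This cubic has bounded coefficients, leading coefficient $\zeta$ and constant term $-\eta^2-w^2$. So $\alpha$ and $1/\alpha$ are bounded. Then $[11]$ bounds $M_{22}$, and $[22]$ bounds $M_{23}$.

If $\eta>0$, then $M=-(Z+\mathcal S(M))^{-1}$ has $\operatorname{Im}M>0$. When $\mathcal S$ preserves positivity and $\operatorname{Im}Z>0$, such a solution is unique (Helton, Rashidi Far and Speicher, 2007, Theorem 2.1). The equation is invariant under conjugation by $\operatorname{diag}(-1,1,1,-1)$ and under reversal of the four indices. Uniqueness therefore gives (A.5).

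If $\eta=0$, subtracting $[43]$ from $[12]$ gives $M_{12}=M_{34}=:\chi$. Comparing $[11]$ with $[33]$, and $[44]$ with $[22]$, gives $M_{11}=M_{23}=M_{44}=:\alpha$. Next, $[21]$, $[23]$ and their reversals give

$$M_{13}=M_{24}=-2\chi\alpha/w,\qquad wM_{22}=wM_{33}=2\chi^2\alpha/w-\alpha^2.$$

If $\chi=0$, this yields (A.5). Otherwise $[12]$ gives $M_{22}=-w/2$, and $[11]$ gives $\chi^2=-1-w\alpha/2$. Hence $2\alpha^2+2\alpha/w=w^2/2$. This bounds every entry except $M_{14}$, which $[14]$ then bounds. The claim follows.

**Step 3: removing a node.** Fix $w,\eta$ and a node $i$. Let $G^{(i)}$ be the resolvent with node $i$ removed. Let $\mathbf h$ be block column $i$ of $H$ without its diagonal block. For $j,l\ne i$, the Schur complement identities are

$$\begin{gathered}G_{ii}^{-1}=-Z-\mathbf h^\top G^{(i)}\mathbf h,\qquad G_{ji}=-(G^{(i)}\mathbf h)_jG_{ii},\\ G^{(i)}_{jl}=G_{jl}-G_{ji}G_{ii}^{-1}G_{il}.\end{gathered}\tag{A.6}$$

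Condition on the graph without node $i$. Suppose that all blocks of $G^{(i)}$, and the corresponding minor of $X$, have norm bounded by a constant. The rows of $G^{(i)}$ then have squared norm at most $C/\eta$. We claim that, outside an event of probability at most any fixed negative power of $N$,

$$\max_j\|(G^{(i)}\mathbf h)_j\|=o(1),\qquad \mathbf h^\top G^{(i)}\mathbf h=\mathcal S\Big(\frac1N\sum_{j\ne i}G^{(i)}_{jj}\Big)+o(1).\tag{A.7}$$

The error bounds here are deterministic and uniform.

Write $\mathbf h=\bar{\mathbf h}+\mathbf h^0$, with $\bar{\mathbf h}=\mathbb E\mathbf h$. Column $i$ of $Q$ is the average of the other columns in its block, and the same is true of row $i$. Let $\phi$ be the block column that performs this average, so $\|\phi\|\le C/\sqrt N$. Substituting $Q=A-E$ gives

$$\bar{\mathbf h}=(H^{(i)}-Z)\phi+\phi',\qquad\|\phi'\|\le C/\sqrt N.$$

Thus $G^{(i)}\bar{\mathbf h}=\phi+G^{(i)}\phi'$. Its entries are at most $C/\sqrt{N\eta}$, and its norm is at most $C/(\eta\sqrt N)$. Moreover,

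$$\bar{\mathbf h}^\top G^{(i)}\bar{\mathbf h}=\bar{\mathbf h}^\top\phi+(\phi+G^{(i)}\phi')^\top\phi'=O\Big(\frac1\sigma+\frac1{N\eta}\Big).$$

By Bernstein's inequality, a linear form in $\mathbf h^0$ with coefficients $f$ is at most $C\{\epsilon_N\|f\|+\|f\|_\infty\log N/\sigma\}$. Since $N\eta\gg\log N$ and $\sigma\gg\log N$, both $(G^{(i)}\mathbf h^0)_j$ and $\mathbf h^{0\top}G^{(i)}\bar{\mathbf h}$ are $o(1)$.

Each entry of $\mathbf h^{0\top}G^{(i)}\mathbf h^0$ is a quadratic form in the independent edge variables $\xi$ of $X$ at node $i$. Its diagonal part has the mean stated in (A.7), up to $o(1)$. By Bernstein's inequality it deviates from this mean by at most $C\sqrt{\log N}/\sigma$.

For the off-diagonal part we use Giné, Latała and Zinn (2000, Theorem 3.3), with the decoupling inequality of de la Peña and Montgomery-Smith (1995). Let the $\xi_j$ be independent and centred, with $|\xi_j|\le1/\sigma$ and $\mathbb E\xi_j^2\le2/N$. Let $F$ be symmetric with zero diagonal. Then, with probability at least $1-C\exp(-t)$,

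$$|\xi^\top F\xi|\le C\Big(\frac{\sqrt t\,\|F\|_{\mathrm F}}N+\frac{t\|F\|}N+\frac{t^{3/2}\max_j\|F_{j\cdot}\|}{\sigma\sqrt N}+\frac{t^2\max_{j,l}|F_{jl}|}{\sigma^2}\Big).$$

In our case the four terms are at most constant multiples of $\sqrt{t/(N\eta)}$, $t/(N\eta)$, $(t/\sigma)\sqrt{t/(N\eta)}$ and $(t/\sigma)^2$. All tend to zero when $t$ is a constant multiple of $\log N$. This proves (A.7).

**Step 4: continuity.** W.h.p. $\|\mathbf h\|\le C$ for every $i$. By (A.6), after enlarging $C_0$, we have $\Gamma\le C_0$ at $\eta=1$.

Suppose that $\Gamma\le3C_0$ at some $(w,\eta)$. The last identity in (A.6) bounds the blocks of every $G^{(i)}$, so (A.7) applies. It gives $G_{ji}=o(1)$ for $j\neq i$. With $\bar G=N^{-1}\sum_jG_{jj}$, it follows that

$$G_{ii}^{-1}=-Z-\mathcal S(\bar G)+o(1)\quad\text{uniformly in }i.$$

The $G_{ii}$ are bounded, so they agree with $\bar G$ up to $o(1)$. Hence $\bar G$ solves (A.4) up to $o(1)$. Compactness and Step 2 give $\Gamma\le2C_0$ for large $N$.

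By (A.6), $\Gamma$ is Lipschitz in $(w,\eta)$ with a constant polynomial in $N$. Take a union bound over a sufficiently fine grid of polynomial size, and decrease $\eta$ along the grid. This proves (A.3). ∎

Gaussian behaviour of eigenvectors is known for Erdős–Rényi graphs of polynomially growing degree (Bourgade, Huang and Yau, 2017; He, Huang and Wang, 2025). We need it for block models at lower degrees, including directed ones. We combine an interpolation in the style of Carmona and Hu (2006) with Gaussian comparison over a set of atypical vectors, as in Miolane and Montanari (2021).

**Lemma 3.** *Let $m=1$ and $|\mu|/\sigma\to\gamma<\infty$. Put $(\lambda,\omega^2)=(2,0)$ if $\gamma\le1$, and $(\lambda,\omega^2)=(\gamma+1/\gamma,\,1-\gamma^{-2})$ otherwise. Then $w_2/\sigma\to\lambda$. For suitable signs,*

$$[\pm u_2\mid\pm v_2]=\omega[z\mid z]+\sqrt{1-\omega^2}\;\Xi\tag{A.8}$$

*with $\Xi$ asymptotically Gaussian. For undirected graphs, only the first column is kept.*

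*Proof.* Let $\mu/\sigma\to\gamma'=\pm\gamma$, and choose $\ell$ with $\log N\ll\ell\ll\sigma$. Let $\mathcal T$ be the set of pairs $(x,y)$ of unit vectors whose entries are at most $\sqrt{\ell/N}$ in absolute value. In the undirected case we also require $y=\pm x$. By Lemma 2, w.h.p. $(u_2,v_2)\in\mathcal T$.

For a deterministic nonempty set $\mathcal U\subseteq\mathcal T$, put

$$\Psi_{\mathcal U}(Y)=\sup_{(x,y)\in\mathcal U}x^\top(Y+\gamma'zz^\top)y.$$

Let $W$ have independent $\mathcal N(0,1/N)$ entries in the directed case. In the undirected case, let $W$ be a GOE matrix with off-diagonal variance $1/N$.

**Step 1: universality.** We show that

$$\Psi_{\mathcal U}(X)=\mathbb E\Psi_{\mathcal U}(W)+o(1).\tag{A.9}$$

The diagonals of $X$ and $W$ have expected norm $o(1)$, so we delete them in this step. The function $\Psi_{\mathcal U}$ is convex and 2-Lipschitz in the independent entries. By the convex and Gaussian Poincaré inequalities, its variance is $O(\sigma^{-2})$ at $X$ and $O(1/N)$ at $W$. It remains to compare the means.

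Take an $\varepsilon$-net $\mathcal U'\subseteq\mathcal U$ with $\log|\mathcal U'|\le C_\varepsilon N$. For fixed $L>0$, define

$$F(Y)=\frac1{LN}\log\sum_{(x,y)\in\mathcal U'}\exp\{LN\,x^\top(Y+\gamma'zz^\top)y\}.$$

Replacing $\Psi_{\mathcal U}$ by $F$ changes each mean by at most $C\varepsilon+C_\varepsilon/L$.

Let $\langle\cdot\rangle$ denote the average under the corresponding Gibbs weights. Let $d_\alpha$ be the coefficient of the independent entry $Y_\alpha$ in $x^\top Yy$. Then $|d_\alpha|\le2\ell/N$ and $\sum_\alpha d_\alpha^2\le2$, and

$$|\partial_\alpha^2F|\le LN\langle d_\alpha^2\rangle,\qquad|\partial_\alpha^3F|\le CL^2N\ell\,\langle d_\alpha^2\rangle.$$

Changing one entry by at most $2/\sigma$ multiplies each Gibbs weight by $\exp\{O(L\ell/\sigma)\}=1+o(1)$. So the bound on the third derivative holds throughout such a change, with the original weights.

Set $Y_t=\sqrt t\,X+\sqrt{1-t}\,W$. Taylor expansion in each $X_\alpha$, and Gaussian integration by parts in each $W_\alpha$, give

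$$\Big|\frac{\mathrm d}{\mathrm dt}\mathbb EF(Y_t)\Big|\le\sum_\alpha\Big\{\Big|\mathbb EX_\alpha^2-\frac1N\Big|LN+\frac C{N\sigma}L^2N\ell\Big\}\mathbb E\langle d_\alpha^2\rangle=o(1).$$

Letting $N\to\infty$, then $L\to\infty$, then $\varepsilon\to0$ proves (A.9).

**Step 2: a lower bound.** Let $\mathcal U_0$ consist of the pairs in $\mathcal T$ with $x,y\perp e$. The matrix $P(W+\gamma'zz^\top)P$ is a Gaussian matrix on $e^\perp$ with a rank-one spike. Its norm tends to $\lambda$ (Benaych-Georges and Nadakuditi, 2011, 2012).

Its law is invariant under rotations fixing $e$ and $z$. The components of its top singular vectors orthogonal to $e$ and $z$ therefore have uniformly distributed directions. So its top singular pair lies in $\mathcal U_0$ w.h.p. By (A.9), $\Psi_{\mathcal U_0}(X)\to\lambda$.

Since $u_2\perp u_1$ and $v_2\perp v_1$, Lemma 1(a) and (b) now give

$$u_2^\top(X+\gamma'zz^\top)v_2+o(1)=\frac{w_2}\sigma=\|P(X+\gamma'zz^\top)P\|+o(1)\ge\lambda-o(1).\tag{A.10}$$

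**Step 3: near-maximisers.** Let $g,g'\sim\mathcal N(0,\mathrm{Id}/N)$ be independent in the directed case. In the undirected case, treat the two signs in $y=\pm x$ separately and take $g'=\pm g$.

The increments of $x^\top Wy$ have variance at most those of $\langle g,x\rangle+\langle g',y\rangle$. To see this, put $\rho_1=\langle x,x'\rangle$ and $\rho_2=\langle y,y'\rangle$. The claim reduces to $2-2\rho_1\rho_2\le4-2\rho_1-2\rho_2$ in the directed case, and to $4(1-\rho_1^2)\le8(1-\rho_1)$ in the undirected case.

The Sudakov–Fernique inequality states that, of two Gaussian processes with equal means, the one with smaller increment variances has the smaller expected supremum (Adler and Taylor, 2007, Theorem 2.2.3). Thus

$$\mathbb E\Psi_{\mathcal U}(W)\le\mathbb E\sup_{\mathcal U}\tfrac12\{f_g(x)+f_{g'}(y)\},\qquad f_g(x)=2\langle g,x\rangle+\gamma\langle z,x\rangle^2.\tag{A.11}$$

Now $\|g\|\to1$ and $\langle g,z\rangle\to0$. The strictly concave function $2\sqrt{1-t}+\gamma t$ on $[0,1]$ has maximum $\lambda$, attained at $t=\omega^2$. So the maximum of $f_g$ over unit vectors tends to $\lambda$. Moreover, any unit vector with $f_g(x)\geq\lambda-o(1)$ equals $\pm\omega z+\sqrt{1-\omega^2}\,g+o(1)$.

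Taking $\mathcal U=\mathcal T$ in (A.9) and (A.11), and using (A.10), gives $w_2/\sigma\to\lambda$.

Finally, fix $\varepsilon>0$. For $(x,y)\in\mathcal T$, define $\Xi$ as in (A.8), with $(x,y)$ in place of $(u_2,v_2)$. Let $\mathcal U$ contain the pairs for which, under every choice of signs, some block's empirical law is more than $\varepsilon$ from $\mathcal N(0,\mathrm{Id}_\nu)$ in $W_2$.

The matrix formed by $g$ and $g'$ (by $g$ alone if $\nu=1$) is asymptotically Gaussian. So w.h.p. all pairs in $\mathcal U$ stay a fixed distance from the maximisers just found. Hence (A.11) is eventually at most $\lambda-\varepsilon'$, for some $\varepsilon'>0$. By (A.9) and (A.10), w.h.p. $(u_2,v_2)\notin\mathcal U$. ∎

We now turn to $k$-means. For a partition $(\mathcal C,\mathcal C^c)$, put $y=P\mathbf 1_{\mathcal C}/\|P\mathbf 1_{\mathcal C}\|$. The within-group sum of squares of the rows of a matrix $S$ is $\|PS\|_{\mathrm F}^2-\|S^\top y\|^2$. So $k$-means maximises $\|S^\top y\|^2$.

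Suppose that $\mathcal C$ contains a fraction $t_k$ of block $k$, and put $t=\pi_1t_1+\pi_2t_2$. Then

$$\langle z,y\rangle^2=\frac{\pi_1\pi_2(t_1-t_2)^2}{t(1-t)}=1-\frac{\sum_k\pi_kt_k(1-t_k)}{t(1-t)}.\tag{A.12}$$

In particular, the error tends to zero if and only if $\langle z,y\rangle^2\to1$.

At an optimum, each row is assigned to a nearest centroid, and the difference of the centroids is a positive multiple of $S^\top y$. This gives the following fact.

**(T)** *An optimal partition thresholds the vector $SS^\top y$ at the midpoint of its two cluster means.*

**Lemma 4.** *Suppose that $PS=[\,z\mathbf a^\top\mid z\mathbf b^\top+\Xi\,]+o(1)$, where $\mathbf a,\mathbf b\in\mathbb R^\nu$ are fixed and $\Xi$ is asymptotically Gaussian. Consider an optimal partition.*

*(a) If $\mathbf b=0$, it is consistent when $\|\mathbf a\|^2>2/\pi$, and $t_1,t_2\to1/2$ when $\|\mathbf a\|^2<2/\pi$.*

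*(b) If $\mathbf b\neq0$, its error is w.h.p. at least a positive constant. For given $\pi_1$, the constant depends only on $\|\mathbf a\|$ and $\|\mathbf b\|$.*

*Proof.* It suffices to treat deterministic sequences along which $t_1$ and $t_2$ converge.

(a) Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\upsilon=\varphi\circ\Phi^{-1}$. The square $[-x,x]^2$ lies in the disc of radius $\sqrt2\,x$, so $(2\Phi(x)-1)^2\le1-\exp(-x^2)$. Equivalently,

$$\upsilon(t)^2\le\frac2\pi t(1-t),$$

with equality in $(0,1)$ only at $t=1/2$.

If $t$ tends to $0$ or $1$, then $\Xi^\top y\to0$. This follows from the Cauchy–Schwarz inequality and the uniform square integrability given by $W_2$ convergence.

Otherwise, note that the integral of a standard normal variable over an event of probability $t_k$ is at most $\upsilon(t_k)$. Apply this in every unit direction of $\mathbb R^\nu$. Jensen's inequality and (A.12) then give

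$$\|\Xi^\top y\|^2\le\frac{\{\sum_k\pi_k\upsilon(t_k)\}^2}{t(1-t)}+o(1)\le\frac2\pi\big(1-\langle z,y\rangle^2\big)+o(1).\tag{A.13}$$

In both cases,

$$\|S^\top y\|^2\le\|\mathbf a\|^2\langle z,y\rangle^2+\frac2\pi\big(1-\langle z,y\rangle^2\big)+o(1).$$

The true partition has value $\|\mathbf a\|^2+o(1)$. Splitting by the sign of the first column of $\Xi$ has value at least $2/\pi-o(1)$.

If $\|\mathbf a\|^2>2/\pi$, optimality therefore forces $\langle z,y\rangle^2\to1$. If $\|\mathbf a\|^2<2/\pi$, it forces $\langle z,y\rangle\to0$ and $\|\Xi^\top y\|^2\to2/\pi$. Then $t_1$ and $t_2$ have a common limit in $(0,1)$, and equality in (A.13) shows that this limit is $1/2$.

(b) Suppose that the error tends to zero, so that $y=z+o(1)$ up to sign. Then

$$PSS^\top y=(\|\mathbf a\|^2+\|\mathbf b\|^2)z+\Xi\mathbf b+o(1).$$

After scaling by $\sqrt N$, the entries in each block have a nondegenerate normal limit with finite mean. Every threshold therefore misclassifies a fraction of nodes bounded away from zero. This contradicts (T). A diagonal argument over sequences with the given $\|\mathbf a\|$ and $\|\mathbf b\|$ makes the lower bound uniform. ∎

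*Proof of Theorem 1.* By Lemma 1(a) and (b), there is a vector $\tau_0$ such that

$$\begin{gathered}PS_m=z\tau_0^\top+o(\|\tau_0\|)+O(\sigma D^{m/2-1}+\sigma^{m/2}),\\ \|\tau_0\|^2=\nu(h^2D^{m-2}+|\mu|^m).\end{gathered}\tag{A.14}$$

This holds for every admissible $m$, including $m=2$. Suppose that

$$h^2D^{m-2}+|\mu|^m\gg\sigma^2D^{m-2}+\sigma^m.\tag{A.15}$$

Then $\|S_m^\top y\|/\|\tau_0\|=|\langle z,y\rangle|+o(1)$ uniformly over partitions, so $k$-means is consistent. Condition (A.15) holds whenever $\kappa$ or $\beta$ is infinite. Assume from now on that both are finite.

For $m<2$, use Lemma 3 and divide $S_m$ by $(\lambda\sigma)^{m/2}\sqrt{1-\omega^2}$. Since $\sigma D^{m/2-1}=o(\sigma^{m/2})$, the noise in the columns from the first singular pair vanishes. Up to the signs of columns, we obtain the form in Lemma 4 with

$$\|\mathbf a\|^2=\frac{\kappa(2/\lambda)^m}{1-\omega^2},\qquad\|\mathbf b\|^2=\frac{\nu\omega^2}{1-\omega^2}=\nu\beta.$$

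When $\beta=0$, this gives $\|\mathbf a\|^2=\kappa$.

For $m>2$, divide $S_m$ by $\sigma D^{m/2-1}$. Now the noise in the columns from the second singular pair vanishes. By Lemma 1(a), the other columns have noise $\Xi=[Xe\mid X^\top e]$, or $\Xi=Xe$ if the graph is undirected.

The rows of $\sqrt N\,\Xi$ are standardised degrees. For any two nodes they converge jointly to independent standard normal vectors, by the central limit theorem, and their fourth moments are bounded. So $\Xi$ is asymptotically Gaussian. After reordering the columns, we obtain the form in Lemma 4 with $\|\mathbf a\|^2=\kappa$ and $\|\mathbf b\|^2=\nu\beta$.

In both cases, Lemma 4 gives the remaining assertions. ∎

### A.3 Proof of Corollary 1

(a) The hypothesis says that $h^2+\mu^2\gg D\,\mathcal I_m$. For $m\le2$, condition (A.15) holds if $h^2\gg D^{2-m/2}$ or $\mu^2\gg D$. For $m>2$, it holds if $h^2\gg D$ or $\mu^2\gg D^{2-2/m}$. In each case the hypothesis implies one of the two alternatives along subsequences.

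(b) For large $N$, any $a=b=o(D)$ and $c=o(D)$ determine a valid symmetric matrix $B$ satisfying A2.

For $m<2$, choose $a=b=h$ so that $\kappa=1/2$, and put $c=h^2/D+\sigma/2$. Then $h\asymp D^{1-m/4}$, $\mu=\sigma/2$ and $\beta=0$. Since $c=o(h)$, we have $s<q=r<p$.

For $m>2$, take $a=b=0$ and choose $c=\mu>0$ so that $\kappa=1/2$. Then $c\asymp D^{1-1/m}$ and $\beta=0$.

In both cases $\det B\ne0$ and $\mathcal I\asymp\mathcal I_m$. Since $1/2<2/\pi$, Theorem 1(i) applies. The final assertion follows from (a), (b) and Proposition 1(a). ∎

### A.4 Proof of Theorem 2

We use a Neumann expansion (compare Eldridge, Belkin and Wang, 2018), and control its terms by leaving one node out (compare Abbe et al., 2020).

**Lemma 5.** *W.h.p., $\|Yf\|_\infty\le C^{k+1}\epsilon_N$ for all $k\geq0$, all products $Y$ of $k$ factors from $\{X,X^\top\}$, and $f\in\{e,z\}$.*

*Proof.* For $k>\log N$ this follows from $\|X\|\le C$, after enlarging $C$. There are at most $2N$ shorter products.

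Let $X^{(i)}$ be $X$ with row and column $i$ set to zero. Define $Y^{(i)}$ accordingly, and put $f'=Y^{(i)}f$. This vector is independent of the edges at node $i$. Since $\log N\le\sigma$, Bernstein's inequality gives, w.h.p. for all choices at once,

$$|(Xf')_i|+|(X^\top f')_i|\le C(\epsilon_N\|f'\|+\|f'\|_\infty).$$

Let $\delta_k$ be the maximum of $\|Yf\|_\infty+\|Yf-f'\|$ over $i$, $f$ and products of length $k$. Then $\|f'\|_\infty\le\delta_k$ and $\|f'\|\le C^k$. Moreover,

$$\begin{aligned}|(XYf)_i|&\le|(Xf')_i|+C\delta_k,\\ \|XYf-X^{(i)}f'\|&\le C\delta_k+|(Xf')_i|+C|f'_i|.\end{aligned}$$

The same bounds hold with $X^\top$ in place of $X$. So $\delta_{k+1}\le C(\delta_k+C^k\epsilon_N)$, and $\delta_0\le C\epsilon_N$. The claim follows by induction. ∎

*Proof of Theorem 2.* **Step 1: the columns.** We show that, for $j=1,2$,

$$w_ju_j=w_j\bar u_j+E\bar x_j+\rho_j,\qquad w_jv_j=w_j\bar v_j+E^\top\bar y_j+\rho'_j,\tag{A.16}$$

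where the barred vectors are constant on each block, and

$$\|\rho_j\|_\infty+\|\rho'_j\|_\infty=O(\sigma^2\epsilon_N/w_j).$$

We also show that $[\bar x_1\mid\bar x_2]$ and $[\bar y_1\mid\bar y_2]$ have operator norm at most $1+o(1)$.

If $j=2$ and $\mu=O(\sigma)$, take the barred vectors to be zero and apply Lemma 2.

In all other cases $w=w_j\gg\sigma$. Drop the index $j$, and put $x=Av/w$ and $y=A^\top u/w$. By Lemma 1, these vectors equal $e+o(1)$ when $j=1$. When $j=2$, they have norm at most $1+o(1)$ and inner product $o(1)$ with $e$.

The singular vector equations give

$$u=\bar u+\frac\sigma wXx,\quad x=\bar x+\frac\sigma wXv,\quad v=\bar v+\frac\sigma wX^\top y,\quad y=\bar y+\frac\sigma wX^\top u,$$

where $\bar u=Qx/w$, $\bar x=Qv/w$, $\bar v=Q^\top y/w$ and $\bar y=Q^\top u/w$. Each barred vector is constant on blocks and within $o(1)$ of its unbarred counterpart. This proves the claim about operator norms.

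Substitute the four equations into one another repeatedly. By Lemma 5, the terms of order at least two contribute at most

$$w\sum_{k\geq2}(\sigma/w)^kC^{k+1}\epsilon_N=O(\sigma^2\epsilon_N/w)$$

to any entry of $wu$ or $wv$. This proves (A.16).

**Step 2: the decision rule.** Write $S=S_2$ and $\Delta=\|\tau_0\|$, so that $\Delta^2\sim8\pi_1\pi_2\sigma^2\mathcal I$. By (A.14), $PS=z\tau_0^\top+o(\Delta)$, so the optimal partition is consistent. Let $\hat y=z+o(1)$ be its normalised indicator vector.

Put $\tau=S^\top\hat y=\tau_0+o(\Delta)$ and $F=S\tau/\|\tau\|$. Then $PF=\Delta z+o(\Delta)$. By (A.16),

$$F=\bar F+Ef+E^\top f'+\rho,$$

where $\bar F,f,f'$ are constant on blocks and $\|f\|^2+\|f'\|^2\le1+o(1)$.

A column of $S$ with norm $w_j$ gives an entry of $\tau$ of absolute value at most $w_j$. Hence, using $\mathcal I\gg\sqrt{\log N}$,

$$\|\rho\|_\infty=O(\sigma^2\epsilon_N/\Delta)=o(\Delta/\sqrt N).$$

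In particular, $\|F-\bar F\|=o(\Delta)$. The two values of $\bar F$ therefore differ by

$$(1+o(1))\frac{\Delta}{\sqrt{N\pi_1\pi_2}}=(1+o(1))\,\sigma\sqrt{8\mathcal I/N}.$$

By consistency and the Cauchy–Schwarz inequality, the two cluster means of $F$ are within $o(\Delta/\sqrt N)$ of these two values. By (T), every misclassified node $i$ then satisfies

$$|(Ef+E^\top f')_i|\geq(1-o(1))\,\sigma\sqrt{2\mathcal I/N}.$$

Since $f$ and $f'$ lie in the span of $e$ and $z$, this implies

$$\|\xi_i\|\geq(1-o(1))\sqrt{2\mathcal I},\qquad\xi_i=\sqrt N\,\big((Xe)_i,(Xz)_i,(X^\top e)_i,(X^\top z)_i\big),\tag{A.17}$$

with an $o(1)$ that is uniform in $i$.

**Step 3: counting errors.** Up to a deterministic term of size $O(1/\sigma)$, every unit projection of $\xi_i$ is a sum of independent centred terms of size $O(1/\sigma)$, with total variance $1+o(1)$.

Let $\mathcal I'=\min(\mathcal I,2\log N)$, and fix $\varepsilon\in(0,1/2)$. Bernstein's inequality and a finite net of the unit sphere in $\mathbb R^4$ give, for large $N$,

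$$\mathbb P\big\{\|\xi_i\|\geq(1-\varepsilon/4)\sqrt{2\mathcal I'}\big\}\le\exp\{-(1-3\varepsilon/4)\mathcal I'\}.$$

By (A.17) and Markov's inequality, w.h.p. the error is at most $\exp\{-(1-\varepsilon)\mathcal I'\}$. If $\mathcal I'=\mathcal I$, this is the claimed bound. Otherwise it is less than $1/N$, so the error is zero. ∎
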